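# What core-finding can achieve in dynamic blockmodels with renewal memberships

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wang and Zhang proposed to detect evolving communities by summing the layers in a time window and clustering the *core*, the nodes that do not change community in that window. We determine, up to universal constants, how much this or any other method can achieve. Our model has two symmetric communities and known parameters. Each node draws a fresh uniform label at the times of a stationary renewal process with an arbitrary holding-time law of finite mean.

Let $\kappa(L)$ be the expected fraction of core nodes in a window of length $L$. The per-layer signal-to-noise ratio needed for weak recovery is of order $\inf_L \log(e/\kappa(L))/(L\kappa(L))$. The lower bound holds at every edge density, even with infinitely many layers. Exhaustive search for a core in one summation network attains it. In particular, the limit is zero exactly when $L\kappa(L)/\log L$ is unbounded. For some heavy-tailed holding times, a core-growing algorithm using $O(n\log n)$ layers succeeds in polynomial time at every positive signal-to-noise ratio, although the Kesten–Stigum threshold is positive.

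## I. INTRODUCTION

Suppose we observe a sequence of graphs on $n$ nodes whose communities change over time. A single graph may be too noisy to cluster. Summing many graphs reduces the noise, but it also mixes different partitions.

[Wang and Zhang] suggest resolving this tension through the core of a window, on which the sum of $L$ layers behaves like a sum of static blockmodels. Let $p>q$ be the edge probabilities, and put $\Delta=p-q$ and $\rho=(p+q)/2$. Following [Taylor et al., 2016], they write the detectability limit of the core submatrix as

$$\Delta^*_{\rm dynamic}=\sqrt{\frac{4\rho(1-\rho)}{L\times|\mathrm{Core}|}}.\tag{1}$$

This benchmark presumes that the core has been located, and their procedure for locating it is heuristic. It also ignores the non-core nodes and the order of the layers. It could therefore be too optimistic or too pessimistic.

For renewal memberships, we show that (1) becomes correct up to constants after one change. The core size must be divided by $\log(en/|\mathrm{Core}|)$, the cost per node of specifying the core. Once this is done and the best window is chosen, all remaining information improves the limit by at most a constant factor.

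### A. Notations and Definitions

Let $\tau$ be a positive integer random variable with mean $\mu<\infty$. A *trajectory* is a partition of $\mathbb Z$ into intervals, called *spells*, together with a sign on each spell. The partition comes from a stationary renewal process with holding time $\tau$. The signs are independent and uniform.

**Definition 1.** In the *renewal blockmodel*, the $n$ nodes have independent trajectories, and $x_i^t\in\{\pm1\}$ is the sign of node $i$ at time $t$. Given the trajectories, the edges $A^{(t)}_{ij}$, for $i<j$ and $t\in\mathbb Z$, are independent Bernoulli variables with means $\rho+\frac\Delta2x_i^tx_j^t$.

Geometric holding times give the Markov model of [Wang and Zhang] with any switching probability in $(0,1/2]$. As $n\to\infty$, we hold fixed the law of $\tau$ and the per-layer signal-to-noise ratio

$$\lambda=\frac{n\Delta^2}{4\rho(1-\rho)}>0.$$

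Subject to this, $0\le q<p\le1$ may depend on $n$ in any way. Both bounded-degree and dense layers are allowed.

**Definition 2.** A possibly randomized estimator $\hat x\in[-1,1]^n$ may use all layers and all model parameters. It achieves *weak recovery* if $\liminf_n n^{-2}E\langle\hat x,x^0\rangle^2>0$.

For an interval $W$, let $\mathrm{Core}(W)$ be the set of nodes whose sign is constant on $W$. Let $\kappa(L)$ be the probability that a given node lies in $\mathrm{Core}(W)$ when $|W|=L$. The benchmark $\Delta>\Delta^*_{\rm dynamic}$ then reads $\lambda L\kappa(L)>1$.

Two times at distance $\ell$ lie in the same spell with probability

$$r(\ell)=\frac{E(\tau-\ell)_+}{\mu}=E[x_i^0x_i^\ell].$$

Put $\kappa_0(L)=r(L-1)\le\kappa(L)$ and define

$$\Gamma=\sup_{L\ge1}\frac{L\kappa(L)}{\log(e/\kappa(L))},\qquad \Gamma_0=\sup_{L\ge1}\frac{L\kappa_0(L)}{\log(e/\kappa_0(L))}.$$

Terms with zero numerator are read as zero. Since $u/\log(e/u)$ increases on $(0,1]$, we have $1\le\Gamma_0\le\Gamma\le\infty$. The Kesten–Stigum threshold, discussed in Section II, is

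$$\lambda_{\rm KS}=\Big(\sum_{\ell\in\mathbb Z}r(|\ell|)^2\Big)^{-1}.$$

### B. Proposed approach

The centered summation network of $W$ is the symmetric matrix $S_W$ with unit diagonal and off-diagonal entries

$$S_W(i,j)=\frac{2}{\Delta|W|}\sum_{t\in W}\big(A_{ij}^{(t)}-\rho\big).$$

Given the trajectories, its mean is $M_W=|W|^{-1}\sum_{t\in W}x^t(x^t)^\top$. Let $\mathcal V_k$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. Such a vector describes a candidate core together with its clustering.

> **Algorithm 1** CoreSearch$(L)$
>
> 1. Set $W\leftarrow\{1,\dots,L\}$ and $k\leftarrow\lfloor n\kappa(L)/2\rfloor$.
> 2. Output a maximizer $\hat v$ of $v^\top S_Wv$ over $\mathcal V_k$.

Algorithm 1 takes exponential time. The second algorithm starts from one node and a very long window, then repeatedly halves the window and enlarges the core. Put

$$W_j=\{-2^{j-1}+1,\dots,2^{j-1}\},\qquad a_j=\frac{Dnj}{\lambda2^j},\qquad k_j=\lceil a_j\rceil,$$

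where $D=66\cdot256^2$. Given $j_0\ge2$, let $J$ be the least $j\ge j_0$ with $a_j\le1$.

> **Algorithm 2** CoreGrowing$(j_0)$
>
> 1. For each node $i$, start from $v_J\leftarrow e_i$. For $j=J-1,\dots,j_0$, let $v_j$ maximize $u^\top S_{W_j}v_{j+1}$ over $u\in\mathcal V_{k_j}$.
> 2. Set $W\leftarrow W_{j_0}$. Among the $n$ resulting vectors $v_{j_0}$, output a maximizer $\hat v$ of $v^\top S_Wv$.

Each maximization in step 1 simply keeps the signs of the $k_j$ entries of $S_{W_j}v_{j+1}$ that are largest in absolute value.

To estimate the communities at time zero, draw $U$ uniformly from $W$ and run either algorithm on the shifted layers $(A^{(t-U)})_t$. Call the output $\hat x$. By stationarity,

$$E\langle\hat x,x^0\rangle^2=E[\hat v^\top M_W\hat v].\tag{2}$$

### C. Main results

**Theorem 3.** *There are universal constants $c_0,C_0>0$ such that the following hold in every renewal blockmodel.*

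*i. If $\lambda\Gamma_0\le c_0$, and in particular if $\lambda\Gamma\le c_0$, then every estimator satisfies $n^{-2}E\langle\hat x,x^0\rangle^2\to0$.*

*ii. If $\lambda\Gamma>C_0$, then Algorithm 1 achieves weak recovery for some $L$ independent of $n$.*

**Corollary 4.** *For a given holding-time law, weak recovery is possible at every $\lambda>0$ if and only if*

$$\limsup_{L\to\infty}\frac{L\kappa(L)}{\log L}=\infty.$$

*Proof of corollary.* By Theorem 3, it suffices to show that $\Gamma<\infty$ exactly when $\kappa(L)=O(\log L/L)$. If $\Gamma<\infty$, then

$$\kappa(L)\le\frac{\Gamma}{L}\log\frac{eL}{\Gamma}\qquad(L\ge\Gamma).\tag{3}$$

This is trivial when $\kappa(L)<\Gamma/L$. Otherwise it follows from $L\kappa(L)\le\Gamma\log(e/\kappa(L))$. The converse follows from the monotonicity of $u/\log(e/u)$. The same argument applies to $\kappa_0$ and $\Gamma_0$. ∎

**Theorem 5.** *There is a universal constant $C_1$ with the following property. Suppose that $\lambda_{\rm KS}>0$ and*

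$$\lambda\,\liminf_{L\to\infty}\frac{L\kappa(L)}{\log L}>C_1.$$

*Then Algorithm 2 achieves weak recovery for some $j_0$ independent of $n$. It uses $O(n\log n)$ layers and $O(n^3\log n)$ arithmetic operations.*

One family of examples exhibits both sides of the boundary.

**Corollary 6.** *Suppose that $\Pr(\tau>\ell)\asymp\ell^{-2}(\log\ell)^\beta$ with $\beta>0$. Then $L\kappa(L)\to\infty$ and $\lambda_{\rm KS}>0$.*

*i. If $\beta\le1$, weak recovery is impossible for all sufficiently small $\lambda>0$, although $\lambda L\kappa(L)$ exceeds the benchmark by an arbitrarily large factor.*

*ii. If $\beta>1$, weak recovery is possible in polynomial time for every $\lambda>0$, including $\lambda<\lambda_{\rm KS}$.*

*The conclusion of ii, with $\lambda_{\rm KS}>0$, also holds when $\Pr(\tau>\ell)\asymp\ell^{-\alpha}$ and $3/2<\alpha<2$.*

*Proof of corollary.* Summing the tail gives $r(\ell)\asymp\ell^{-1}(\log\ell)^\beta$ in the first family and $r(\ell)\asymp\ell^{1-\alpha}$ in the second. Both are square-summable, and $\kappa(L)\ge r(L)$. If $\beta\le1$, then $\Gamma_0<\infty$ and Theorem 3(i) applies. In the other cases $L\kappa(L)/\log L\to\infty$, so Theorem 5 applies. ∎

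## II. RELATED WORK

[Ghasemian et al., 2016] study Markov memberships, for which $r(\ell)=\eta^\ell$. They derive $\lambda_{\rm KS}=(1-\eta^2)/(1+\eta^2)$ and conjecture that it is the true limit for two communities. In this case $\Gamma$, $\sup_LL\kappa(L)$ and $1/\lambda_{\rm KS}$ have the same order, so our logarithmic correction is invisible. Corollary 6 shows that the three quantities separate for other holding times.

[Yang et al., 2024] study the limits of multilayer and dynamic blockmodels at diverging degree. Building on that work, [Yang et al., 2026] find the spectral threshold of the Gaussian analogue with a fixed number of correlated layers. For label correlation $r$, their threshold tends to $\lambda_{\rm KS}$ as the number of layers grows. They prove that it is the information-theoretic threshold under a concavity or a strict sub-Gaussianity condition, which covers Markov labels. Their result gives the exact constant for such priors. Theorem 3 gives the order of the limit for every renewal law, including laws for which the spectral threshold is too large by an infinite factor.

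[Banks et al., 2018] locate the threshold of sparse PCA. The logarithmic cost of an unknown support is familiar from that setting, and our analysis of Algorithm 1 is the standard union bound. [Banks et al., 2016] obtain blockmodel lower bounds by comparing overlap with relative entropy over couplings of the prior, and we use the same principle. Our main new ingredient, Proposition 7, carries out this comparison for renewal trajectories uniformly in the horizon. Its use of the maximal function resembles an argument of [Nguyen, 2006] on Sobolev norms.

The update in Algorithm 2 is a signed version of the truncated power method of [Yuan and Zhang, 2013], run on a changing matrix. Growing a solution from an easy seed also underlies spatial coupling [Kudekar et al., 2011]. [Chin et al., 2025] cross the Kesten–Stigum threshold in polynomial time when there are many more than $\sqrt n$ communities. Theorem 5 does so with two communities and a growing horizon. It does not contradict the conjecture of [Yang et al., 2026] that the spectral threshold is the algorithmic threshold for a fixed number of layers.

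## III. OUTLINE OF WORK

Section IV proves Theorem 3(i), by reducing it to an inequality for two trajectories and then proving that inequality. Section V analyzes the two algorithms and proves Theorems 3(ii) and 5.

## IV. THE LOWER BOUND

We repeatedly use the Donsker–Varadhan inequality: for probability measures $P,Q$ and a function $f$ bounded below,

$$E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f.\tag{4}$$

Restrict a trajectory to $[T]=\{1,\dots,T\}$, keeping both the induced partition and the signs. Let $\nu$ be the law of this restriction and $\Omega$ its finite support. For a pair of trajectories, write $x^t$ and $y^t$ for their signs.

**Proposition 7.** *There is a universal constant $C_2$ such that, if $\Gamma_0<\infty$, then for every $T$ and every coupling $\pi$ of $\nu$ with itself,*

$$\sum_{t=1}^T\big(E_\pi x^ty^t\big)^2\le C_2\Gamma_0\,\mathrm{KL}(\pi\|\nu\otimes\nu).$$

### A. From two trajectories to the network

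*Proof of Theorem 3(i).* Take $c_0=1/C_2$. Let $A$ denote all layers, and put

$$\delta_n=E\Big[\big(E[x_1^0x_2^0\mid A]\big)^2\Big].$$

Every estimator satisfies $E\langle\hat x,x^0\rangle^2\le n+n^2\sqrt{\delta_n}$. It therefore suffices to show that $\delta_n\to0$.

*Step 1: reduce to a finite window.* Fix $T$. Let $\omega\in\Omega^n$ be the restricted trajectories and $A_T$ the layers in $[T]$. Let $\partial$ record, for each node, the lengths and signs of the first and last cells of its partition of $[T]$. The entropy of $\partial$ is at most $n\log(4T^2)$. By the renewal property, given $\partial$, the pair $(\omega,A_T)$ is independent of the layers outside $[T]$.

Let $\omega'$ be a conditionally independent copy of $\omega$ given $(A_T,\partial)$, with signs $y_i^t$. Put

$$R_t=\frac1n\sum_ix_i^ty_i^t,\qquad \Sigma_n=\sum_{t=1}^TER_t^2.$$

Stationarity and Jensen's inequality give, for each $t\in[T]$,

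$$\delta_n\le E\Big[\big(E[x_1^tx_2^t\mid A_T,\partial]\big)^2\Big]=E[x_1^tx_2^ty_1^ty_2^t]\le ER_t^2.$$

Hence $\delta_n\le\Sigma_n/T$.

*Step 2: bound the mutual information from above.* Let $Q$ be the law of $T$ independent Erdős–Rényi graphs with edge probability $\rho$. Let $\Lambda_\omega$ and $\Lambda_\partial$ be the densities of $A_T$ with respect to $Q$, given $\omega$ and given $\partial$ respectively. Computing edge by edge,

$$H(\omega,\omega'):=E_Q[\Lambda_\omega\Lambda_{\omega'}]=\prod_{t=1}^T\prod_{i<j}\Big(1+\frac\lambda nx_i^tx_j^ty_i^ty_j^t\Big)\le\exp\Big(\frac{\lambda n}{2}\sum_tR_t^2\Big).$$

Given $\partial$, the triple $(\omega,\omega',A_T)$ has law

$$P(\omega\mid\partial)\,P(\omega'\mid\partial)\,Q\,\Lambda_\omega\Lambda_{\omega'}/\Lambda_\partial.$$

Its relative entropy with respect to the probability law $P(\omega,\omega'\mid\partial)\,Q\,\Lambda_\omega\Lambda_{\omega'}/H$ is nonnegative. Averaging this fact over $\partial$ gives

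$$I(\omega;\omega'\mid\partial)\le E\log H-E\log\Lambda_\partial\le E\log H,$$

because $E\log\Lambda_\partial$ is itself an average of relative entropies. Since $\partial$ is a function of $\omega$, we conclude that

$$I(\omega;\omega')\le\frac{\lambda n}{2}\Sigma_n+n\log(4T^2).\tag{5}$$

*Step 3: bound it from below.* Let $\hat\pi$ be the empirical law of the $n$ pairs $(\omega_i,\omega'_i)$. It takes at most $(n+1)^{|\Omega|^2}$ values. Under $\nu^{\otimes n}\otimes\nu^{\otimes n}$, each value $\pi$ has probability at most $\exp(-n\mathrm{KL}(\pi\|\nu\otimes\nu))$ [Cover and Thomas, 2006, Chapter 11]. Both $\omega$ and $\omega'$ have law $\nu^{\otimes n}$, so (4) gives

$$nE\,\mathrm{KL}(\hat\pi\|\nu\otimes\nu)\le I(\omega;\omega')+|\Omega|^2\log(n+1).\tag{6}$$

Both sides of Proposition 7 are continuous functions of $\pi$ on the compact simplex of laws on $\Omega^2$. The two marginals of $\hat\pi$ converge in probability to $\nu$. Thus the proposition holds for $\hat\pi$ up to an error whose expectation tends to zero. Together with (5) and (6), this yields

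$$\Sigma_n\le C_2\Gamma_0\Big(\frac\lambda2\Sigma_n+\log(4T^2)\Big)+o(1).$$

As $C_2\Gamma_0\lambda\le1$, we obtain $\limsup_n\delta_n\le2C_2\Gamma_0\log(4T^2)/T$. Now let $T\to\infty$. ∎

### B. The inequality for two trajectories

Put $b=\lceil8\Gamma_0\rceil$ and $\ell_s=2^sb$. An interval is *short* if its length is at most $2b$. It has *scale* $s\ge1$ if its length lies in $(\ell_s,\ell_{s+1}]$. For $j\in\mathbb Z$, let $G_{js}$ be the event that a spell of scale $s$ starts in the block $[jb,(j+1)b)$.

**Lemma 8.** *Suppose that $\Gamma_0<\infty$.*

*i. For $s\ge1$, a given time lies in a spell longer than $\ell_s$ with probability at most $2s2^{-s}$.*

*ii. For any deterministic weights $w_{js}\ge0$,*

$$\log E\exp\Big(\sum_{j,s}w_{js}\mathbf 1_{G_{js}}\Big)\le\sum_{j,s}8s4^{-s}(e^{w_{js}}-1).$$

*Proof.* Apply (3) to $\kappa_0$ and $\Gamma_0$. Since $r\le\kappa_0$ and $\log(eu)/u$ decreases for $u\ge1$,

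$$r(\ell_{s-1})\le2^{-s-2}\big(1+(s+2)\log2\big)\le s2^{-s}\qquad(s\ge1).\tag{7}$$

A spell longer than $\ell_s$ that contains $t$ also contains $t-\ell_{s-1}$ or $t+\ell_{s-1}$. This proves i.

For ii, let $\mathcal F_j$ be generated by the positions and full lengths of the spells starting before $jb$. The later spell lengths are independent copies of $\tau$, independent of $\mathcal F_j$. Let $N$ spells start in block $j$. Their lengths, each truncated at $b$, sum to at most $2b$. By (7), $E\min(\tau,b)=\mu(1-r(b))\ge\mu/2$. Wald's identity therefore gives $E[N\mid\mathcal F_j]\le4b/\mu$.

Markov's inequality gives $\Pr(\tau>\ell_s)\le\mu r(\ell_{s-1})/\ell_{s-1}$. By Wald's identity again,

$$\Pr(G_{js}\mid\mathcal F_j)\le\frac{4b}{\mu}\Pr(\tau>\ell_s)\le8s4^{-s}.$$

For fixed $j$, the events $G_{js}$ are disjoint and belong to $\mathcal F_{j+1}$. Hence

$$E\Big[\exp\Big(\sum_sw_{js}\mathbf 1_{G_{js}}\Big)\Bigm|\mathcal F_j\Big]\le1+\sum_s8s4^{-s}(e^{w_{js}}-1).$$

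Iterate over finitely many blocks and apply monotone convergence. ∎

*Proof of Proposition 7.* Write $\mathcal I=\mathrm{KL}(\pi\|\nu\otimes\nu)$ and $m_t=E_\pi x^ty^t$. Extend the two trajectories to $\mathbb Z$ independently, each by its conditional law given its own restriction. This gives a coupling of two stationary trajectories with mutual information $\mathcal I$.

We will show that, for a universal constant $C_3$ and every real vector $h$ supported on $[T]$,

$$\sum_th_tm_t\le5\mathcal I+C_3\Gamma_0\|h\|_2^2.\tag{8}$$

Choosing $h_t=m_t/(2C_3\Gamma_0)$ on $[T]$ then proves the proposition with $C_2=20C_3$. Below, $C$ denotes a universal constant that may change from line to line. Put $g_t=|h_t|$, and write $g(K)=\sum_{t\in K}g_t$ and $h(K)=\sum_{t\in K}h_t$.

*Removing the signs.* A *piece* is a nonempty intersection of an $x$-spell with a $y$-spell. The product $x^ty^t$ is constant on each piece. Under the product law, and given the two partitions, these constants are independent uniform signs, because each new piece brings a fresh sign in at least one trajectory. Thus

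$$\exp\Big(\sum_th_tx^ty^t-\sum_K\log\cosh h(K)\Big)$$

has mean one under the product law, where $K$ runs over the pieces. Put $\phi(u)=\min(u,u^2)$, so that $\log\cosh u\le\phi(|u|)$. By (4),

$$\sum_th_tm_t\le\mathcal I+E\sum_K\phi(g(K)).\tag{9}$$

Call a piece of scale $s$ *heavy* if $g(K)>s/4$, and *light* otherwise. We bound the contributions of short, heavy and light pieces in turn.

*Short pieces.* By Cauchy–Schwarz, these contribute at most $2b\|h\|_2^2$.

*Heavy pieces.* Let $g^*(t)=\sup_{K\ni t}g(K)/|K|$, where the supremum is over all finite intervals. The Hardy–Littlewood maximal inequality states that $\|g^*\|_2\le C\|g\|_2$.

If $t$ lies in a heavy piece of scale $s$, then $s2^{-s}\le8b\,g^*(t)$. For $t$ with $g_t>0$, let $s(t)$ be the least $s\ge1$ satisfying this inequality. It is deterministic. For $t$ to lie in a heavy piece, its $x$-spell must be longer than $\ell_{s(t)}$. By Lemma 8(i), this has probability at most $2s(t)2^{-s(t)}\le16b\,g^*(t)$. Therefore

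$$E\sum_{K\text{ heavy}}g(K)\le16b\sum_tg_tg^*(t)\le Cb\|h\|_2^2.$$

*Light pieces.* Write such a piece as $K=X\cap Y$, where $X$ is an $x$-spell and $Y$ is a $y$-spell. We treat the pieces with $|X|\le|Y|$; the others are handled symmetrically. Put

$$B_{js}=[jb,jb+3\ell_s),\qquad w_{js}=\min\{g(B_{js})^2,\ s/4\}.$$

Let $G'_{js}$ be the event that a $y$-spell longer than $\ell_s$ meets $B_{js}$. Such a spell contains one of the four points $jb+i\ell_s$ with $0\le i\le3$. Hence $\Pr(G'_{js})\le8s2^{-s}$.

Suppose that $X$ has scale $s$ and starts in block $j$. Then $X\subset B_{js}$, and both $G_{js}$ (for $x$) and $G'_{js}$ occur. The scale of $K$ is at most $s$, so $\phi(g(K))\le w_{js}$. Moreover, at most two spells $Y$ with $|Y|\ge|X|$ meet $X$, since each contains an endpoint of $X$. These pieces therefore contribute at most $2Z$, where

$$Z=\sum_{j,s}w_{js}\mathbf 1_{G_{js}}\mathbf 1_{G'_{js}}.$$

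Condition on the $y$-trajectory and apply (4), with the stationary law of the $x$-trajectory as reference. Use Lemma 8(ii), and then average over $y$. This gives

$$EZ\le\mathcal I+\sum_{j,s}64s^28^{-s}(e^{w_{js}}-1).$$

Now $e^{w_{js}}-1\le e^{s/4}g(B_{js})^2$. For fixed $s$, each time belongs to $3\cdot2^s$ of the intervals $B_{js}$. Cauchy–Schwarz thus gives $\sum_jg(B_{js})^2\le9b\,4^s\|h\|_2^2$. Since $e^{1/4}<2$,

$$EZ\le\mathcal I+576b\|h\|_2^2\sum_{s\ge1}s^2\big(e^{1/4}/2\big)^s\le\mathcal I+Cb\|h\|_2^2.$$

All light pieces together contribute at most $4\mathcal I+Cb\|h\|_2^2$. Substituting the three bounds into (9) and using $b\le9\Gamma_0$ proves (8). ∎

## V. FINDING THE CORE

Both algorithms rely on one noise bound. It is uniform over candidate cores, which allows Algorithm 2 to reuse the same layers at different stages.

**Lemma 9.** *Let $|W|=L$, $1\le k\le k'\le n$ and $0<\epsilon\le1$. Except with probability at most*

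$$2\exp\Big(2k'\log\frac{2en}{k'}-\frac{\epsilon^2\lambda Lkk'}{11n}\Big),$$

*all $u\in\mathcal V_{k'}$ and $v\in\mathcal V_k$ satisfy $|u^\top(S_W-M_W)v|\le\epsilon kk'$.*

*Proof.* Condition on the trajectories and put $\sigma^2=\rho(1-\rho)$. Each edge has variance at most $p(1-p)+q(1-q)\le2\sigma^2$. Also $\Delta/2\le\min(\rho,1-\rho)\le2\sigma^2$.

The variable $\frac{\Delta L}{2}u^\top(S_W-M_W)v$ is a sum of independent centered edges with coefficients $u_iv_j+u_jv_i$. Its terms are bounded by $2$, and its variance is at most $4kk'L\sigma^2$. Put $z=\epsilon kk'L\Delta/2\le2kk'L\sigma^2$. By Bernstein's inequality, its absolute value exceeds $z$ with probability at most

$$2\exp\Big(-\frac{z^2}{8kk'L\sigma^2+4z/3}\Big)\le2\exp\Big(-\frac{\epsilon^2\lambda Lkk'}{11n}\Big).$$

Take a union bound, using that $|\mathcal V_k|$ and $|\mathcal V_{k'}|$ are both at most $(2en/k')^{k'}$. ∎

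### A. A single window

*Proof of Theorem 3(ii).* Take $C_0=1700$. Choose $L$ such that $\kappa=\kappa(L)$ satisfies $\lambda L\kappa>C_0\log(e/\kappa)$. With probability tending to one, the core has at least $k=\lfloor n\kappa/2\rfloor$ nodes. The signs of any $k$ of them give a vector $v^*\in\mathcal V_k$ with $(v^*)^\top M_Wv^*=k^2$.

Apply Lemma 9 with $k'=k$ and $\epsilon=1/4$. Its exponent, divided by $k$, tends to

$$2\log(4e/\kappa)-\lambda L\kappa/352\le4.8\log(e/\kappa)-\lambda L\kappa/352<0.$$

Comparing $\hat v$ with $v^*$ gives $\hat v^\top M_W\hat v\ge k^2/2$ with probability tending to one. Weak recovery follows from (2). ∎

### B. Shrinking windows

Algorithm 2 has about $\log_2n$ stages, so we must show that errors do not accumulate. The reason is that a trajectory which is nearly constant on a window is rarely nonconstant on its middle half.

Write $\bar x_i(F)$ for the average sign of node $i$ on an interval $F$. Call $i$ an *impostor at level $j$* if $|\bar x_i(W_j)|\ge7/8$ but $i\notin\mathrm{Core}(W_{j-1})$.

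**Lemma 10.** *If $R=\sum_{\ell\ge0}r(\ell)^2<\infty$, then a node is an impostor at level $j\ge2$ with probability at most $256\mu R\,2^{-j}$.*

*Proof.* Let $F_-$ and $F_+$ be the first and last quarters of $W_j$, each of length $f=2^{j-2}$. Let $H_\pm$ be the event that $|\bar x_i(F_\pm)|\ge1/2$. By Chebyshev's inequality and Cauchy–Schwarz,

$$\Pr(H_\pm)\le\frac8f\sum_{\ell=0}^{f-1}r(\ell)\le8\sqrt{R/f}.$$

An impostor disagrees with its majority sign on at most $1/16$ of $W_j$, so both $H_-$ and $H_+$ occur. It also starts a spell somewhere in $W_{j-1}$.

Condition on $H_-$ and on the first such start being at time $t_0$. By regeneration, the conditional probability of $H_+$ equals its probability given only that a spell starts at $t_0$. That event has probability $1/\mu$, so the conditional probability is at most $\mu\Pr(H_+)$. Summing over $t_0$ gives the bound $\mu\Pr(H_-)\Pr(H_+)\le64\mu R/f$. ∎

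*Proof of Theorem 5.* Take $C_1=150D$ and $\epsilon=1/256$. The assumption $\lambda_{\rm KS}>0$ means that $R<\infty$. We choose $j_0$ large, depending only on $\lambda$ and the law of $\tau$, and then let $n\to\infty$.

For $j\ge2$ we have $4/3\le a_j/a_{j+1}\le2$. For large $n$, it follows that $J>j_0$, $a_J\in(1/2,1]$ and $2^J=O(n\log n)$. Consequently

$$k_J=1,\qquad \tfrac12(4/3)^{J-j}\le a_j\le k_j\le2a_j\quad(j_0\le j\le J).\tag{10}$$

Forming the matrices $S_{W_j}$ and running all $n$ starts each take $O(n^3\log n)$ operations.

*Step 1: three events.* We claim that, with probability at least $1/2$, the following hold for all $j_0\le j\le J$.

(a) $|\mathrm{Core}(W_j)|\ge k_j$.

(b) There are at most $k_j/8$ impostors at level $j$.

(c) If $j<J$, the conclusion of Lemma 9 holds on $W_j$ with $k'=k_j$ and each $k\in\{k_j,k_{j+1}\}$.

For (a), the hypothesis gives $n\kappa(2^j)\ge100a_j$ once $j_0$ is large. In particular, $k_j\le n$. The core size is binomial, so Chernoff's bound gives a failure probability of at most $e^{-12a_j}$. By (10), these probabilities sum to less than $0.01$.

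For (b), Lemma 10 shows that the number of impostors is binomial with mean at most $\theta k_j$, where $\theta=256\mu R\lambda/(Dj_0)$. When $\theta\le1/16$, Chebyshev's inequality bounds the failure probability by $256\theta/k_j$. By (10), the sum over $j$ is at most $2048\theta$.

For (c), we have $\log(2en/k_j)\le j$ once $j_0$ is large. Also

$$\frac{\epsilon^2\lambda2^jk}{11n}\ge\frac{\epsilon^2D(j+1)}{22}=3(j+1).$$

The failure probability at level $j$ is therefore at most $4e^{-j}$. Taking $j_0$ large enough proves the claim. Assume (a)–(c) from now on.

*Step 2: induction.* Consider a run that starts from a node of $\mathrm{Core}(W_J)$, which exists by (a). Reversing all signs changes neither the matrices $M_W$ nor the three events. We may thus assume that this node has sign $+1$ on $W_J$.

Call $v_j$ *aligned* if at least three quarters of the nodes $i$ in its support satisfy $x_i^t=v_j(i)$ for all $t\in W_{j-1}$. The initial vector $v_J$ is aligned. Suppose that $v_{j+1}$ is aligned. For $t\in W_j$, put

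$$m_t=\frac{\langle v_{j+1},x^t\rangle}{k_{j+1}}\ge\frac12,\qquad m'_t=\frac{\langle v_j,x^t\rangle}{k_j}\le1.$$

By (a), some $u^*\in\mathcal V_{k_j}$ has $\langle u^*,x^t\rangle=k_j$ throughout $W_j$. Compare the maximizer $v_j$ with $u^*$ and use (c). This gives

$$2^{-j}\sum_{t\in W_j}(1-m'_t)m_t\le2\epsilon.$$

Since $m_t\ge1/2$, it follows that

$$\frac1{k_j}\sum_{i\in\operatorname{supp}v_j}\big(1-v_j(i)\bar x_i(W_j)\big)=2^{-j}\sum_{t\in W_j}(1-m'_t)\le4\epsilon.\tag{11}$$

By Markov's inequality, all but $32\epsilon k_j=k_j/8$ of the selected nodes satisfy $v_j(i)\bar x_i(W_j)\ge7/8$. By (b), at most $k_j/8$ of these are impostors. Each remaining node is constant on $W_{j-1}$, and its sign there must be $v_j(i)$. Hence $v_j$ is aligned.

*Step 3: the output.* Let $W=W_{j_0}$. By (11) and Jensen's inequality, the run just analyzed ends with

$$v_{j_0}^\top M_Wv_{j_0}\ge(1-4\epsilon)^2k_{j_0}^2.$$

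By (c) with $k=k_{j_0}$, the selected output satisfies

$$\hat v^\top M_W\hat v\ge\big((1-4\epsilon)^2-2\epsilon\big)k_{j_0}^2\ge k_{j_0}^2/2.$$

This occurs with probability at least $1/2$, and $k_{j_0}/n$ is bounded below by a positive constant. Weak recovery follows from (2). ∎

## VI. CONCLUSION AND FUTURE DIRECTIONS

For two communities with renewal memberships, the core sizes determine the detectability limit up to universal constants. No use of the full time series improves on exhaustive search in the best single summation network by more than a constant factor. The benchmark (1) omits the cost of locating the core, and this cost can decide whether the limit is zero or positive.

We have not determined the sharp constant. Our algorithms also guarantee only a positive correlation with the truth, which may be small. The main computational question concerns the horizon: Algorithm 2 uses about $n\log n$ layers, and we do not know whether $n^{1-\delta}$ layers can suffice for polynomial-time recovery below $\lambda_{\rm KS}$.

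## REFERENCES

[Banks et al., 2016] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*. arXiv:1607.01760.

[Banks et al., 2018] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*. arXiv:1607.05222.

[Chin et al., 2025] B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*.

[Cover and Thomas, 2006] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley.

[Ghasemian et al., 2016] A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X*. arXiv:1506.06179.

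[Kudekar et al., 2011] S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*.

[Nguyen, 2006] H.-M. Nguyen. Some new characterizations of Sobolev spaces. *Journal of Functional Analysis*.

[Taylor et al., 2016] D. Taylor, S. Shai, N. Stanley and P. J. Mucha. Enhanced detectability of community structure in multilayer networks through layer aggregation. *Physical Review Letters*.

[Wang and Zhang] Y. Wang and D. Zhang. Community detection in multilayer graphs using spectral methods and core-finding. EECS 598 final report, University of Michigan.

[Yang et al., 2024] X. Yang, B. Lin and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.

[Yang et al., 2026] X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

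[Yuan and Zhang, 2013] X.-T. Yuan and T. Zhang. Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research*.
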